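# Learn or Copy: What Per-Example Information Certifies in VAEs and Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization of variational autoencoders (VAEs) and diffusion models (DMs) is often assessed by how strongly a generated sample depends on a single training example. We show that weak dependence of this kind implies learnability, with no assumption on the architecture or the data distribution. Suppose an algorithm trained on $m$ examples of $d$ bits generates from the correct law up to bias $\tilde O(m^{-2})$, and copies its examples at a rate bounded away from that of a lookup table. Then the data distribution can be learned in total variation from $\mathrm{poly}(m,d)$ samples. Larger bias is allowed if non-copying persists through polylogarithmically many generations of retraining, in which case the error is governed by the drift over those generations. A converse also holds. Consequently, an algorithm that reproduces a class of metric entropy $\mathsf H$ must leak about $(\log \mathsf H-O(\log md))/m$ nats about some individual examples, and the leading constant is optimal. This gives lower bounds on the encoder–generator trade-off in VAEs and on its dependence on the diffusion time in DMs.

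## 1 Introduction

A generative model should produce samples that follow the data distribution and are not copies of its training set. The first requirement is trivial on its own, since a randomly chosen training example has exactly the right law. The second is checked by comparing a generated sample $\hat X$ with one training example $X_i$ at a time, as in nearest-neighbor audits (Meehan et al., 2020; Carlini et al., 2023). Chen, Zhu and Shkurti (2025) gave this viewpoint an information-theoretic form. Their bounds for VAEs and DMs measure the generalization of the generator by terms of the form $I(\hat X;X_i\mid Z)$, where $Z$ is the latent variable.

This leaves a basic question open. *If an algorithm generates from the right law and passes every such per-example check, was there enough data to learn the distribution?* The obvious argument fails. Let the data be uniform on a subspace of $\mathbb F_2^d$ and let $\hat X=X_1+X_2$. The output has the correct law and is independent of each example, yet the trained model is a point mass. One might therefore hope that some inductive bias allows accurate, novel generation from classes that are exponentially hard to learn.

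We show that, in the precise sense below, no such inductive bias exists. Our contributions are the following.

**1. Non-copying implies learnability.** The distributions that an algorithm reproduces without copying form a class of metric entropy $\mathrm{poly}(m,d)$, and one estimator learns all of them (Theorem 4.1). With a converse (Theorem 4.3), this characterizes polynomial-sample learnability through the joint law of one output and one example.

**2. A sharp law of leakage.** Any algorithm that reproduces a class of super-polynomial entropy must leak information about individual examples (Theorem 4.4). The bound holds for every class, and a lookup table shows that its leading term cannot be improved in general.

**3. Self-training as a learner.** Repeatedly retraining a non-copying algorithm on its own pooled outputs produces a model that is accurate given the data (Theorem 4.5). A single round can require exponentially many samples.

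**4. Consequences for VAEs and DMs.** The information carried by the latent variable and the information added by the generator cannot both be small (Theorems 5.1 and 6.1).

## 2 Related Work

**Information-theoretic generalization.** Xu and Raginsky (2017) bound generalization by information about the whole dataset. Bu et al. (2020) introduced per-example bounds, which Chen et al. (2025) carried over to encoder–generator models. Pai et al. (2026) measure the information that a generated sample carries about the whole trained model. When that quantity is small, Pinsker's inequality already places the model near its average. Per-example information is much weaker: Harutyunyan et al. (2022) use parities to show that it cannot control even the squared generalization gap of a given learner. We show that it nevertheless controls what can be learned.

**The price of novelty and privacy.** Our accuracy criterion is that of Raskhodnikova et al. (2021). They and Ghazi et al. (2023) compare private sampling with learning for categorical, product and Gaussian families. Bi et al. (2026) determine the sharp bias caused by novelty and privacy constraints for histograms. Memorization lower bounds in supervised learning also concern specific problems (Brown et al., 2021; Attias et al., 2024). Kalavasis et al. (2025) relate generation with breadth to identification for countable collections of languages. To our knowledge, no previous result derives a sample complexity bound for arbitrary classes from a per-example condition. Our converse uses private hypothesis selection (Bun et al., 2019). See Afzali et al. (2026) for a general reduction from learning to private learning.

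**Proof techniques.** The subspace example goes back to Erdős and Rényi (1965). Substituting a local identity into itself resembles the chaining of Kothari and Manohar (2024) for locally correctable codes. Our choice of prior plays the role of the conditioning lemma of Raghavendra and Tan (2012). It rests on the entropy characterization of strong data processing (Ahlswede and Gács, 1976; Anantharam et al., 2013).

## 3 Problem Setup

**Notations.** The data space $\mathcal X$ is finite with $|\mathcal X|\le 2^d$ and $d\ge1$, so an example occupies $d$ bits. We write $\|\cdot\|$ for the $\ell_1$ norm; between distributions it is twice the total variation distance. Matrices act by $(Vv)(y)=\sum_x v(x)V(x,y)$. The metric entropy $\mathsf H(\mathcal P,\varepsilon)$ is the logarithm of the largest size of a subset of $\mathcal P$ whose pairwise distances exceed $\varepsilon$. Logarithms are natural, and implied constants are absolute.

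### 3.1 Generalized Formulation

A *generative algorithm* is a Markov kernel $A$ from $\mathcal X^m$ to $\mathcal X$, with $m\ge2$. It includes both training on $S=(X_1,\dots,X_m)$ and drawing one sample $\hat X$. We shuffle the data first, so $A$ is symmetric, and we extend $A$ multilinearly to vectors in $\mathbb R^{\mathcal X}$. For $S\sim P^{\otimes m}$, the law of $\hat X$ and its law given $X_1=x$ are

$$\Phi(P)=A(P,\dots,P),\qquad K_P(x,\cdot)=A(\delta_x,P,\dots,P).$$

The *bias* at $P$ is $\|\Phi(P)-P\|$. The iterate $\Phi^j(P)$ is the $j$-th generation of retraining, in which every synthetic example comes from an independently trained model of the previous generation.

### 3.2 Setup for the Analysis of Copying

**Definition 3.1.** The *leakage* of an example $x$ and its *copy rate* at level $B\ge1$ are

$$\lambda(P,x)=m\,\mathrm{KL}\big(K_P(x,\cdot)\,\|\,\Phi(P)\big),\qquad c_B(P,x)=m\sum_y\big(K_P(x,y)-B\,\Phi(P)(y)\big)_+ .$$

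The mean of $\lambda(P,x)$ over $x\sim P$ is $\sum_i I(\hat X;X_i)$. To interpret $c_B$, fix any rule that declares two points a match. The expected number of training examples matching $\hat X$ is at most $\mathbb E_x c_B(P,x)$ plus $B$ times the expected number for a held-out set of size $m$. A lookup table has copy rate $c_1(P,x)=1-P(x)$. The definition is in the spirit of the data-copying framework of Bhattacharjee et al. (2023).

Fix a level $B\ge1$, a margin $\gamma\in(0,\tfrac12]$ and an accuracy $\varepsilon\in(0,1]$. Put

$$\Pi=\frac{md}{\gamma\varepsilon},\qquad \sigma=\frac{\gamma\varepsilon}{8m^2},\qquad \ell=\Big\lceil \frac2\gamma\log\frac6\sigma\Big\rceil,$$

$$r=\Big\lceil\log_2\Big(d+\log_2\frac1\sigma\Big)\Big\rceil,\qquad k=r\ell,\qquad \eta=\frac{\gamma\sigma}{800k}.$$

Thus $k=O(\gamma^{-1}\log^2\Pi)$. For fixed $\gamma$ and $\varepsilon$, the tolerance $\eta$ is $m^{-2}$ up to logarithmic factors in $md$.

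**Definition 3.2.** The algorithm $A$ is *non-copying at $P$* if

$$\mathbb E_{x\sim P}\big(c_B(P,x)-(1-\gamma)\big)_+\le\eta .$$

This condition is mild. It allows the algorithm to return a training example verbatim with probability $1-\gamma$. Unlike differential privacy, it averages over the other examples and concerns a single distribution. It follows from per-example information bounds.

**Lemma 3.3.** For $B>1$,

$$c_B(P,x)\le\frac{\lambda(P,x)}{\log B},\qquad \mathbb E_{x\sim P}\,c_B(P,x)\le\frac{m\,\chi^2(P_{X_1,\hat X}\,\|\,P\otimes\Phi(P))}{4(B-1)}.$$

So $A$ is non-copying at a polynomial level $B$ if the leakage is uniformly $O(\log md)$, or if the $\chi^2$-information between $\hat X$ and $X_1$ is polynomial.

**Definition 3.4.** A *lineage* is a sequence of distributions $P_0,\dots,P_k$ such that, for each $j<k$, $A$ is non-copying at $P_j$ and $\|P_{j+1}-\Phi(P_j)\|\le\eta$. Let $\mathcal R(A)$ be the set of endpoints $P_k$ of lineages.

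## 4 General Theoretical Results

**Theorem 4.1.** There is an absolute constant $C$ such that every generative algorithm satisfies

$$\mathsf H(\mathcal R(A),\varepsilon)\le B\,\Pi^C .$$

Moreover, there is an estimator $\tilde P$, depending only on $A,B,\gamma,\varepsilon$, with the following property. For every $P$, given $n\ge 8\varepsilon^{-2}(2B\Pi^C+\log(2/\delta))$ samples from $P$, with probability at least $1-\delta$,

$$\|\tilde P-P\|\le 3\inf_{P'\in\mathcal R(A)}\|P-P'\|+4\varepsilon .$$

Applying this to the constant lineage and to the orbit of $P$ gives the following.

**Corollary 4.2.** The estimator has error at most

1. $4\varepsilon$, if $A$ is non-copying at $P$ and has bias at most $\eta$ at $P$;
2. $3\|\Phi^k(P)-P\|+4\varepsilon$, if $A$ is non-copying at $P,\Phi(P),\dots,\Phi^{k-1}(P)$.

In particular, suppose $\Phi(\mathcal P)\subseteq\mathcal P$, and $A$ is non-copying with bias at most $\alpha$ throughout $\mathcal P$. Then $\mathcal P$ is learned to error $3k\alpha+4\varepsilon$.

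**Discussion.** Part 1 assumes nothing beyond properties of the joint law of $(X_1,\hat X)$ under the true distribution. The invariance $\Phi(\mathcal P)\subseteq\mathcal P$ is automatic when $\mathcal P$ is convex and contains all trained models.

The proof, in Appendix B, views $mK_P$ as the derivative of $\Phi$. Non-copying makes this derivative a contraction plus a part that responds to only polynomially many statistics. If $\mathcal R(A)$ were too large, we could draw a random lineage that polynomially many samples cannot distinguish from its average. For that lineage the second part is negligible. The deviation from the average, measured in a suitable weak norm, is then squared every $\ell$ generations. After $r$ squarings it is below $2^{-d}\sigma$ at every point of $\mathcal X$, up to a small $\ell_1$ error. The random endpoint is therefore nearly constant, which is a contradiction.

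**Theorem 4.3 (Converse).** Suppose $\mathcal P$ can be learned to error $\varepsilon$ with probability $2/3$ from $N\ge1$ samples. Then $\mathsf H(\mathcal P,2\varepsilon)\le2Nd$. Moreover, there is an algorithm with $m=O(\varepsilon^{-2}(Nd+\log\frac1{\gamma\varepsilon}))$ whose trained models lie in $\mathcal P$ and whose copy rate at level $B=e$ is always zero. Its bias on $\mathcal P$ is at most $8\varepsilon$, and every $P\in\mathcal P$ is within $2\varepsilon$ of $\mathcal R(A)$.

Hence a class is learnable from polynomially many samples if and only if it lies near $\mathcal R(A)$ for some algorithm with polynomial $m$ and $B$, up to constant factors in accuracy.

To state the lower bound, say that $A$ *reproduces* $\mathcal P$ if one of the following holds.

- Its bias on $\mathcal P$ is at most $\eta$. In this case put $\mathcal P^+=\mathcal P$.
- $\|\Phi^k(P)-P\|\le\varepsilon$ for all $P\in\mathcal P$. In this case put $\mathcal P^+=\bigcup_{j<k}\Phi^j(\mathcal P)$.

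Define

$$\Lambda(\mathcal P)=(1-\gamma)\big(\log\mathsf H(\mathcal P,3\varepsilon)-(C+1)\log\Pi\big).$$

**Theorem 4.4 (Law of leakage).** If $A$ reproduces $\mathcal P$, then for some $P\in\mathcal P^+$,

$$\Pr_{x\sim P}\big[\lambda(P,x)\ge\Lambda(\mathcal P)\big]>\eta/m .$$

The estimator in Theorem 4.1 searches over a net. There is also a learner that only calls $A$. Let $\nu_0$ be the empirical distribution of $n$ samples from $P$, and let $\nu_{j+1}=\Phi(\nu_j)$. One draw from $\nu_j$ takes at most $m^j$ calls to $A$.

**Theorem 4.5 (Self-training).** There is an absolute constant $C'$ such that each of the following holds with probability at least $0.9$.

1. If $A$ is non-copying at $P,\dots,\Phi^{k-1}(P)$ and $n\ge B^2m^{2k}\Pi^{C'}$, then $\|\nu_k-\Phi^k(P)\|\le\varepsilon$.
2. If $\Phi(P)=P$, $I(\hat X;X_1)=0$ and $n\ge\Pi^{C'}$, then $\|\nu_r-P\|\le\varepsilon$.

For constant $\gamma$ and polynomial $B$, part 1 is a quasi-polynomial black-box reduction. Recursive training is usually associated with model collapse (Shumailov et al., 2024). Here, with outputs pooled across models, it removes the dependence on the particular dataset, and only the population drift remains.

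## 5 Analysis of VAEs

Consider any algorithm that draws a latent variable $Z$ and then $\hat X\sim G(Z)$ from a trained generator. The law of $Z$ may be a fixed prior, a learned prior, or the aggregated posterior of a trained encoder. Define

$$\iota_{\rm lat}(P,x)=\mathrm{KL}(P_{Z|X_1=x}\|P_Z),\qquad \iota_{\rm gen}(P,x)=\mathbb E_{Z|X_1=x}\,\mathrm{KL}(P_{\hat X|Z,X_1=x}\|P_{\hat X|Z}).$$

Their means over $x\sim P$ are $I(Z;X_1)$ and $I(\hat X;X_1\mid Z)$.

**Theorem 5.1.** If such an algorithm reproduces $\mathcal P$, then some $P\in\mathcal P^+$ and $x\in\operatorname{supp}P$ satisfy

$$m\,\iota_{\rm lat}(P,x)+m\,\iota_{\rm gen}(P,x)\ge\Lambda(\mathcal P).$$

For a fixed prior, the first term is zero.

**Comparison with previous bounds.** Chen et al. (2025) observe a trade-off between the encoder and generator terms of an upper bound. Theorem 5.1 shows that a trade-off of this kind is unavoidable, and that its size is set by the class.

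**Bernoulli decoders.** Let $\mathcal P_\rho$ consist of all laws on $\{0,1\}^d$ obtained from an arbitrary law by flipping each bit independently with a fixed probability $\rho<1/2$. This is the class of Bernoulli VAEs with unrestricted networks and pixel probabilities in $[\rho,1-\rho]$. For $\varepsilon=1/24$, fixed $\gamma$ and $m=e^{o(d)}$, Appendix C shows that

$$\Lambda(\mathcal P_\rho)\ge(1-\gamma)\big(\log2-h_2(\rho)-o(1)\big)\,d,$$

where $h_2$ is the binary entropy in nats.

## 6 Analysis of Diffusion Models

Let $\mathcal X$ be a finite grid in Euclidean space. Consider the variance-preserving encoder

$$E_T(x)=\mathcal N\big(e^{-\beta_T/2}x,\,(1-e^{-\beta_T})\mathbf I\big),$$

where $\beta_T$ is the noise schedule integrated up to time $T$. The generator is any trained reverse sampler, stochastic or deterministic, followed by rounding to $\mathcal X$.

**Theorem 6.1.** Suppose the reverse process starts from $Z\sim\frac1m\sum_iE_T(X_i)$ and the algorithm reproduces $\mathcal P$. Then some $P\in\mathcal P^+$ and $x\in\operatorname{supp}P$ satisfy

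$$m\,\iota_{\rm gen}(P,x)\ge\Lambda(\mathcal P)-\frac{\operatorname{diam}(\mathcal X)^2}{2(e^{\beta_T}-1)}.$$

If the process starts from a fixed prior, the subtracted term is absent for every $T$.

**Role of the diffusion time.** Increasing $T$ moves the required leakage from the latent variable to the generator. The lower bound on the total does not depend on $T$, the schedule or the solver. No bound on the score is assumed.

## 7 Examples and Tightness

**Subspaces.** Let $\hat X=X_1+X_2$ on $\mathbb F_2^d$. For the uniform law on any subspace, bias and leakage are both zero. The trained model is a point mass, so Theorem 4.1 must use a different estimator.

There are at least $2^{\lfloor d^2/4\rfloor}$ subspaces of dimension $\lfloor d/2\rfloor$, and their uniform laws are at pairwise distance at least $1$. By Theorem 4.3, learning them to error $\varepsilon<1/2$ takes $\Omega(d)$ samples although $m=2$. Polynomial dependence on $d$ is therefore necessary.

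Also, $|\operatorname{supp}\nu_j|\le n^{2^j}$. Coming within distance $1$ of the uniform law on $\mathbb F_2^d$ requires $2^j\log_2n\ge d-1$. So one round of self-training needs exponentially many samples, and polynomially many samples need $(1-o(1))\log_2d$ rounds. This matches Theorem 4.5(2).

**Lookup tables.** Returning a random training example has zero bias and copy rate at most $1$ at every $P$. Hence the margin $\gamma>0$ cannot be removed.

For even $J$, let $\mathcal U_J$ be the laws on $J$ points with all masses at least $1/(2J)$. Pair the points and give the members of each pair masses $(1\pm\frac12)/J$. The Gilbert–Varshamov bound then gives $\mathsf H(\mathcal U_J,\frac14)\ge J/16$. On $\mathcal U_J$ the lookup table has $c_{2J}=0$, and $\lambda\le\log(2J)$ by convexity. Thus the linear dependence on $B$ in Theorem 4.1 is optimal. Letting $\gamma\to0$ slowly, so is the coefficient of $\log\mathsf H$ in Theorem 4.4.

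## 8 Conclusion

Small per-example information does not certify that a particular trained model is close to the data distribution. Together with faithful reproduction, it does certify that polynomially many samples suffice to learn that distribution. On a class too rich to be learned, every generative algorithm must therefore drift or copy within polylogarithmically many generations. Limitations are discussed in Appendix D.

## Appendix A Preliminaries

### A.1 Proof of Lemma 3.3

The function $\phi(t)=t\log t-t+1$ is convex and nonnegative, with $\phi'(B)=\log B$. Hence $\phi(t)\ge(t-B)_+\log B$, and any distributions $P',Q'$ satisfy

$$\|(P'-BQ')_+\|\log B\le\mathrm{KL}(P'\|Q').\tag{1}$$

This gives the first claim. The second follows from $(t-B)_+\le(t-1)^2/(4(B-1))$, applied to the likelihood ratio. ∎

### A.2 Useful Lemmas

For a matrix $\Delta$, write $\|\Delta\|_P=\sum_{x,y}P(x)|\Delta(x,y)|$.

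**Lemma A.1 (Splitting).** If $A$ is non-copying at $P$, then $mK_P=W_P+V_P+\Delta_P$ with nonnegative matrices such that $W_P(x,y)\le mB\,\Phi(P)(y)$, the row sums of $V_P$ are at most $1-\gamma$, and $\|\Delta_P\|_P\le\eta$.

*Proof.* Put $W_P(x,y)=m\min\{K_P(x,y),B\Phi(P)(y)\}$. Row $x$ of $mK_P-W_P$ has sum $c_B(P,x)$. Scale it to have sum $\min\{c_B(P,x),1-\gamma\}$ to obtain $V_P$, and let $\Delta_P$ be the rest. ∎

**Lemma A.2 (A prior that reveals little).** Let $(\mathbf P^\theta)_{\theta\in\Theta}$ be finitely many laws on a set of size at most $e^D$, and let $L\ge1$. There is a prior $\mu$ on $\Theta$ with Shannon entropy $H(\mu)\ge\log|\Theta|-LD$ and the following properties. Let $\theta\sim\mu$, $\mathbf P=\mathbf P^\theta$ and $\mathbf Q=\mathbb E\mathbf P$.

1. If $Y\sim\mathbf P$ and $Y'$ are independent given $\theta$, then $I(Y;Y')\le I(\theta;Y')/L$.
2. $\|\mathbb E\mathbf P^{\otimes n}-\mathbf Q^{\otimes n}\|\le n\sqrt{D/L}$ for all $n$.
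3. $\mathbb E\langle g,\mathbf P-\mathbf Q\rangle^2\le\langle g^2,\mathbf Q\rangle/L$ for every function $g$.

*Proof.* Write $\mathbf P^{\mu}=\sum_\theta\mu(\theta)\mathbf P^\theta$, and let $\mu$ maximize $\Psi(\mu)=H(\mu)-LH(\mathbf P^\mu)$. Comparison with the uniform prior gives $H(\mu)\ge\Psi(\mu)\ge\log|\Theta|-LD$.

For $\mu'\ll\mu$, the derivative of $\Psi$ at $\mu$ in the direction $\mu'-\mu$ vanishes, because small moves of either sign are feasible. The difference between entropy and its linearization is minus the relative entropy. Therefore

$$0\ge\Psi(\mu')-\Psi(\mu)=-\mathrm{KL}(\mu'\|\mu)+L\,\mathrm{KL}(\mathbf P^{\mu'}\|\mathbf Q).\tag{2}$$

Taking $\mu'$ to be the posterior given $Y'$ and averaging proves 1.

For conditionally independent samples $Y_1,\dots,Y_n$, part 1 gives

$$\mathrm{KL}(\mathbb E\mathbf P^{\otimes n}\|\mathbf Q^{\otimes n})=\sum_{t}I(Y_t;Y_{<t})\le\sum_t\frac{(t-1)D}{L}\le\frac{n^2D}{2L}.$$

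Pinsker's inequality proves 2.

For 3, let $f(\theta)=\langle g,\mathbf P^\theta-\mathbf Q\rangle$ and use $\mu'=(1+tf)\mu$ in (2). Letting $t\to0$ gives $\sum_y(\mathbb E[f\,\mathbf P(y)])^2/\mathbf Q(y)\le\mathbb Ef^2/L$. By Cauchy–Schwarz,

$$\mathbb Ef^2=\langle g,\mathbb E[f\,\mathbf P]\rangle\le\sqrt{\langle g^2,\mathbf Q\rangle\,\mathbb Ef^2/L},$$

which proves 3. ∎

**Lemma A.3 (Minimum distance; Yatracos, 1985).** Let $(P^\theta)_{\theta\in\Theta}$ be a finite family, and let $\hat P_n$ be the empirical law of $n$ samples from $P$. Put $g_\theta=\max_U|P^\theta(U)-\hat P_n(U)|$, where $U$ ranges over the sets $\{P^{\theta'}>P^{\theta''}\}$. With probability at least $1-2|\Theta|^2e^{-2nt^2}$, every $\theta$ with $g_\theta\le\min g+t'$ satisfies

$$\|P^\theta-P^{\theta^*}\|\le2\|P-P^{\theta^*}\|+4t+2t'\quad\text{for all }\theta^*.$$

*Proof.* By Hoeffding's inequality, with the stated probability $|\hat P_n(U)-P(U)|\le t$ for all $U$. Then $g_{\theta^*}\le\frac12\|P-P^{\theta^*}\|+t$. Also $\frac12\|P^\theta-P^{\theta^*}\|\le g_\theta+g_{\theta^*}\le2g_{\theta^*}+t'$. ∎

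## Appendix B Proof of Main Theorem

### B.1 Setting

In B.1–B.3, $P_0,\dots,P_k$ are arbitrary random distributions, and $\mathbf P=P_0\otimes\dots\otimes P_k$. We fix a deterministic law $\mathbf Q$ on $\mathcal X^{k+1}$ with marginals $Q_j$. We also fix deterministic nonnegative matrices $V_0,\dots,V_{k-1}$ with row sums at most $1-\gamma$.

Put $\xi_j=P_j-Q_j$ and $\kappa=\binom m2$, and note that $\kappa\sigma\le\gamma/4$. Taylor's formula gives

$$\Phi(P_j)=\Phi(Q_j)+mK_{Q_j}\xi_j+R_j(\xi_j,\xi_j),\tag{3}$$

$$R_j(v,v')=\kappa\sum_{z\in\mathcal X^{m-2}}\omega_j(z)\,A(v,v',\delta_{z_1},\dots,\delta_{z_{m-2}}),\tag{4}$$

where $\omega_j=\int_0^12(1-t)(Q_j+t\xi_j)^{\otimes(m-2)}dt$ is a probability vector. The map $R_j$ is symmetric and bilinear, with $\|R_j(v,v')\|\le\kappa\|v\|\|v'\|$. Define residuals $e_j$ by

$$\xi_{j+1}=e_j+V_j\xi_j+R_j(\xi_j,\xi_j).\tag{5}$$

A *formula* $F$ is a rooted ordered tree. Each leaf is a constant $\delta_z$ or a variable $\xi_j$. Each internal node is either $A$, with $m$ children, or some $V_j/(1-\gamma)$, with one child. The size of $F$ is its number of nodes, and $u(F)$ is its number of variable leaves.

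A formula evaluates to a vector in $\mathbb R^{\mathcal X}$ and is multilinear in its leaves. If all leaves are given point masses, every coordinate of its value lies in $[0,1]$.

Set

$$M=3\ell m2^r,\qquad p=\log\big(100\cdot2^d(2^d+2k+3)^M\big),\qquad \rho=\frac{\sigma^2}8,$$

$$n_0=\big\lceil 4e^2p/\rho^2\big\rceil,\qquad n_*=Mn_0 .$$

Then $n_*\le\Pi^{O(1)}$. Call the random sequence *quiet* if

$$\|\mathbb E\mathbf P^{\otimes n_*}-\mathbf Q^{\otimes n_*}\|\le1/50 .$$

### B.2 Formulas in a Quiet Sequence Are Exponentially Small

**Lemma B.1.** If the sequence is quiet, then with probability at least $0.97$ every formula of size at most $M$ satisfies $\|F\|_\infty\le\sigma^{u(F)}$.

*Proof.* Given $\mathbf P$, draw $M$ independent blocks of $n_0$ samples from $\mathbf P$. Let $\hat P_{i,j}$ be the empirical law of coordinate $j$ in block $i$. Put

$$a_{i,j}=\hat P_{i,j}-Q_j,\qquad b_{i,j}=\hat P_{i,j}-P_j,$$

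so that $\xi_j=a_{i,j}-b_{i,j}$.

Number the nodes of $F$ in prefix order. Let $F^a$ be its value when a variable $\xi_j$ at node $i$ is replaced by $a_{i,j}$, and define $F^b$ likewise. Different leaves use different blocks.

For i.i.d. real variables $Y_t$ and $p\ge2$, symmetrization and Khintchine's inequality give

$$\Big\|\frac1{n_0}\sum_{t\le n_0}(Y_t-\mathbb EY_t)\Big\|_{L^p}\le2\sqrt{p/n_0}\,\|Y_1\|_{L^p}.$$

Condition on $\mathbf P$. Apply this inequality to the block of one leaf, conditionally on the other blocks, and integrate the $p$-th powers. This replaces that leaf by a point mass at the cost of a factor $2\sqrt{p/n_0}\le\rho/e$. Repeating for every variable leaf yields

$$\|F^b(y)\|_{L^p}\le(\rho/e)^{u(F)}\quad\text{for each }y\in\mathcal X.$$

By Markov's inequality, $|F^b(y)|>\rho^{u(F)}$ has probability at most $e^{-p}$ when $u(F)\ge1$. It is impossible when $u(F)=0$. A formula is determined by its labels in prefix order, so there are at most $(2^d+2k+3)^M$ formulas. With probability at least $0.99$, therefore, $\|F^b\|_\infty\le\rho^{u(F)}$ for all of them.

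The same argument bounds all $F^a$ with probability at least $0.99$ when the samples are drawn from $\mathbf Q^{\otimes n_*}$. That event depends only on the samples. By quietness, it has probability at least $0.98$ under their true law.

Suppose both events hold, and let $u=u(F)$. Substituting $\xi=a-b$ at each leaf expands $F$ into $2^u$ terms. In each term, at least $u/2$ leaves have the same type, $a$ or $b$. Expand the other variable leaves, each of $\ell_1$ norm at most $2$, into point masses. The term becomes a combination of values $F'^a$ or $F'^b$, where $F'$ has the same size as $F$ and $u(F')\ge u/2$. Its coefficients have total absolute value at most $2^{u/2}$. Hence

$$\|F\|_\infty\le2^u\,2^{u/2}\rho^{u/2}=\sigma^u.\qquad∎$$

### B.3 Collapse of a Quiet Sequence

**Proposition B.2.** If the sequence is quiet and $\mathbb E\|e_j\|\le5\eta$ for all $j<k$, then $\|\xi_k\|\le2\sigma$ with probability at least $0.9$.

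*Proof.* By Markov's inequality, $\|e_j\|\le\gamma\sigma/8$ for all $j$, except with probability at most $40k\eta/(\gamma\sigma)=0.05$. Fix an outcome in which this and the conclusion of Lemma B.1 both hold. The rest of the argument is deterministic.

Define

$$[v]_h=\inf\Big\{\sum_F|\alpha_F|\,\sigma^{u(F)}:\ v=\sum_F\alpha_FF,\ \ \mathrm{size}(F)\le h\Big\}.$$

This is a seminorm, and it is non-increasing in $h$. Lemma B.1 gives $\|v\|_\infty\le[v]_M$. From the definitions,

$$[v]_1\le\|v\|,\qquad[\xi_j]_1\le\sigma,\qquad[V_jv]_{h+1}\le(1-\gamma)[v]_h,\tag{6}$$

$$[R_j(v,v')]_{h+h'+m-1}\le\kappa[v]_h[v']_{h'}.\tag{7}$$

Inequality (7) holds for any map of the form (4), whatever the probability vector $\omega_j$.

Let $M_0=1$ and $M_{i+1}=2M_i+2\ell m$, so that $M_r\le M$. We claim that for $0\le i\le r$ there is a decomposition

$$\xi_{i\ell}=s+w,\qquad\|s\|\le\sigma,\qquad[w]_{M_i}\le\tau_i:=\frac{\gamma}{2\kappa}\,2^{-2^i}.\tag{8}$$

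For $i=0$, take $s=0$ and use $\sigma\le\gamma/(4\kappa)$.

Assume (8) for some $i<r$, and renumber generations $i\ell,\dots,(i+1)\ell$ as $0,\dots,\ell$. Put $q=1-\gamma/2$. Then $1-\gamma+2\kappa\sigma\le q$ and $q^\ell\le\sigma/6$.

*The part that is small in $\ell_1$.* Let $s_0=s$ and $s_{t+1}=e_t+V_ts_t+R_t(s_t,s_t)$. Inductively, $\|s_t\|\le\sigma$ and $\|s_{t+1}\|\le\gamma\sigma/8+q\|s_t\|$. Hence

$$\|s_\ell\|\le\sigma/4+q^\ell\sigma\le\sigma/2.$$

*The remaining part does not grow.* Let $w_t=\xi_t-s_t$. By (5),

$$w_{t+1}=V_tw_t+R_t(w_t,\xi_t+s_t).\tag{9}$$

Since $[\xi_t+s_t]_1\le2\sigma$, inequalities (6) and (7) give $[w_{t+1}]_{h+m}\le q[w_t]_h$. Therefore $[w_t]_{M_i+tm}\le\tau_i$ for all $t\le\ell$.

*Squaring.* Define the linear maps $\mathcal T_tv=V_tv+2R_t(v,s_t)$. They satisfy $\|\mathcal T_tv\|\le q\|v\|$ and $[\mathcal T_tv]_{h+m}\le q[v]_h$. Equation (9) can be rewritten as $w_{t+1}=\mathcal T_tw_t+R_t(w_t,w_t)$. Thus

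$$w_\ell=\mathcal T_{\ell-1}\cdots\mathcal T_0w_0+w',\qquad w'=\sum_{t<\ell}\mathcal T_{\ell-1}\cdots\mathcal T_{t+1}R_t(w_t,w_t).$$

As $\|w_0\|\le3$, the first term has norm at most $3q^\ell\le\sigma/2$. Adding it to $s_\ell$ gives a vector $s'$ with $\|s'\|\le\sigma$ and $\xi_\ell=s'+w'$.

The $t$-th term of $w'$ uses formulas of size at most $2(M_i+tm)+(\ell-t)m\le M_{i+1}$. Hence

$$[w']_{M_{i+1}}\le\frac{\kappa\tau_i^2}{1-q}=\tau_{i+1}.$$

This proves (8). Taking $i=r$ gives

$$\|\xi_k\|\le\sigma+2^d\|w\|_\infty\le\sigma+2^{d-2^r}\le2\sigma.\qquad∎$$

### B.4 Proof of Theorem 4.1

Take lineages $(P_j^\theta)_{j\le k}$, indexed by a finite set $\Theta$, whose endpoints are more than $\varepsilon$ apart. Apply Lemma A.2 to $\mathbf P^\theta=\bigotimes_jP^\theta_j$ with

$$D=(k+1)d,\qquad L=64Bm^4D/\eta^2+2500\,n_*^2D\le B\,\Pi^{O(1)}.$$

By Lemma A.2(2), the resulting random lineage is quiet. It remains to choose matrices $V_j$ that make the residuals small.

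Fix $j<k$. Write $P=P_j$, $Q=Q_j=\mathbb EP$, $\xi=P-Q$ and $\bar Q=\mathbb E\Phi(P)$. Put $\zeta=m\sqrt{D/L}$, so that $\|\mathbb EP^{\otimes m}-Q^{\otimes m}\|\le\zeta$.

**Step 1: splitting the derivative at $Q$.** For $Q(x)>0$, let $\mathbb E^x[\,\cdot\,]=\mathbb E[P(x)\,\cdot\,]/Q(x)$ be the posterior mean after observing $x$. Using Lemma A.1, define

$$V_j(x,y)=\mathbb E^xV_P(x,y),\qquad W(x,y)=\min\{\mathbb E^xW_P(x,y),\,3mB\bar Q(y)\},$$

$$\Delta=mK_Q-V_j-W.$$

Set the rows of $V_j$ and $W$ to zero where $Q(x)=0$; there $\xi(x)=0$ almost surely. The matrix $V_j$ is deterministic and nonnegative, with row sums at most $1-\gamma$. By (3) and (5),

$$e_j=(P_{j+1}-\Phi(P))+(\Phi(Q)-\bar Q)+(\bar Q-Q_{j+1})+W\xi+\Delta\xi .$$

The first three terms have norms at most $\eta$, $\zeta$ and $\eta$.

**Step 2: the bounded part.** We have $\sum_xQ(x)W(x,y)\le m\bar Q(y)$ and $W(x,y)\le3mB\bar Q(y)$. Applying Lemma A.2(3) to each column of $W$ gives

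$$\mathbb E\|W\xi\|\le\sum_y\Big(\frac1L\sum_xQ(x)W(x,y)^2\Big)^{1/2}\le m\sqrt{3B/L}.$$

**Step 3: the exceptional part.** On rows with $Q(x)>0$,

$$\Delta=m(K_Q-\mathbb E^xK_P)+\mathbb E^x\Delta_P+(\mathbb E^xW_P-3mB\bar Q)_+ .$$

We bound the three terms in the norm $\|\cdot\|_Q$.

The arrays $Q(x)K_Q(x,y)$ and $\mathbb E[P(x)K_P(x,y)]$ are the laws of $(X_1,\hat X)$ when $S\sim Q^{\otimes m}$ and when $S\sim\mathbb EP^{\otimes m}$. So the first term is at most $m\zeta$. The second is at most $\eta$ by Lemma A.1.

For the third, let $\Gamma=\mathbb E[P\otimes\Phi(P)]$, which has marginals $Q$ and $\bar Q$. Then $Q(x)\mathbb E^xW_P(x,y)\le mB\,\Gamma(x,y)$. Lemma A.2(1), with $Y'\sim\Phi(P)$, gives $\mathrm{KL}(\Gamma\|Q\otimes\bar Q)\le D/L$. By (1) at level $3$, the third term is at most $mBD/L$.

Since $\mathbb E|\xi(x)|\le2Q(x)$, we obtain $\mathbb E\|\Delta\xi\|\le2(m\zeta+\eta+mBD/L)$.

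**Step 4: conclusion.** Collecting terms and using $L\ge64Bm^4D/\eta^2$,

$$\mathbb E\|e_j\|\le4\eta+(2m+1)\zeta+m\sqrt{3B/L}+2mBD/L\le5\eta .$$

By Proposition B.2, $\|P_k^\theta-Q_k\|\le2\sigma$ with $\mu$-probability at least $0.9$. Since $4\sigma\le\varepsilon$, at most one $\theta$ has this property, and it has mass at least $0.9$. Therefore

$$\log|\Theta|-LD\le H(\mu)\le\log2+0.1\log|\Theta|.$$

This gives $\log|\Theta|\le B\Pi^C$ for an absolute constant $C$.

A maximal $\varepsilon$-separated subset of $\mathcal R(A)$ is an $\varepsilon$-net. Apply Lemma A.3 to it with $t=\varepsilon/4$ and $t'=0$. The triangle inequality gives the stated estimator. ∎

## Appendix C Proofs of the Remaining Results

### C.1 Proof of Theorem 4.3

Let $(P^\theta)_{\theta\in\Theta}$ be a largest $2\varepsilon$-separated subset of $\mathcal P$. The $\varepsilon$-balls around its members are disjoint. Sum the learner's success probabilities over $\theta$, bounding the probability of each dataset by $1$. This gives $\frac23|\Theta|\le2^{Nd}$, so $\log|\Theta|\le2Nd$.

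Following Bun et al. (2019), let $A$ select $\theta$ with probability proportional to $e^{-mg_\theta/2}$, with $g_\theta$ as in Lemma A.3, and then output $\hat X\sim P^\theta$. Changing one example changes each $g_\theta$ by at most $1/m$. It therefore changes each selection probability by a factor of at most $e$. Thus $K_P(x,\cdot)\le e\,\Phi(P)$, and $c_e\equiv0$.

Take $t=t'=\varepsilon/6$. The selected index violates $g_\theta\le\min g+t'$ with probability at most $|\Theta|e^{-mt'/2}$. By Lemma A.3, except with probability $3|\Theta|^2e^{-m\varepsilon^2/18}$,

$$\|P^\theta-P^{\theta^*}\|\le2\|P-P^{\theta^*}\|+\varepsilon\quad\text{for all }\theta^*.$$

Since $\log(1/\eta)=O(\log\Pi)$, the stated choice of $m$ makes the failure probability at most $\eta/2$.

If $P=P^{\theta^*}$, the inequality forces $\theta=\theta^*$. So the bias at $P^{\theta^*}$ is at most $\eta$, and $P^{\theta^*}\in\mathcal R(A)$. Every $P\in\mathcal P$ is within $2\varepsilon$ of some $P^{\theta^*}$, and its bias is at most $7\varepsilon+\eta\le8\varepsilon$. ∎

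### C.2 Proof of Theorem 4.4

Write $\mathsf H=\mathsf H(\mathcal P,3\varepsilon)$, and assume $\Lambda(\mathcal P)>0$, since otherwise there is nothing to prove. Put $B=\mathsf H/\Pi^{C+1}>1$. The parameters $k$ and $\eta$ do not depend on $B$.

If $A$ were non-copying throughout $\mathcal P^+$, every $P\in\mathcal P$ would be within $\varepsilon$ of $\mathcal R(A)$. Theorem 4.1 would then give

$$\mathsf H\le\mathsf H(\mathcal R(A),\varepsilon)\le\mathsf H/\Pi,$$

which is false. So Definition 3.2 fails at some $P\in\mathcal P^+$.

Since $c_B\le m$, the set of $x$ with $c_B(P,x)>1-\gamma$ has probability greater than $\eta/m$. On this set, Lemma 3.3 gives $\lambda(P,x)\ge(1-\gamma)\log B=\Lambda(\mathcal P)$. ∎

### C.3 Proof of Theorem 4.5

A draw from $\nu_0$ selects a uniformly random index in $\{1,\dots,n\}$. Conditional on distinct indices, $t$ such draws are i.i.d. from $P$. Hence

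$$\|\mathbb E\nu_0^{\otimes t}-P^{\otimes t}\|\le t^2/n.\tag{10}$$

**Part 1.** In the setting of B.1, take $P_j=\nu_j$, $Q_j=\Phi^j(P)$ and $\mathbf Q=\bigotimes_jQ_j$. A draw from $\mathbf P$ is a fixed randomized function of at most $2m^k$ draws from $\nu_0$. The same function turns draws from $P$ into a draw from $\mathbf Q$. By (10),

$$\|\mathbb E\mathbf P^{\otimes t}-\mathbf Q^{\otimes t}\|\le4t^2m^{2k}/n.$$

For $C'$ large enough, the sequence is therefore quiet, and $\zeta:=16m^{2k}/n\le(\eta/(mB))^2$.

Split $mK_{Q_j}=W+V_j+\Delta$ by Lemma A.1. Then $e_j=W\xi_j+\Delta\xi_j$. The rows of $\Delta$ have sums at most $m$, so $\mathbb E\|\Delta\xi_j\|\le2\eta+m\zeta$.

For $0\le g\le1$, put $\bar g=g-\langle g,Q_j\rangle$. Then

$$\mathbb E\langle g,\xi_j\rangle^2=\langle\bar g\otimes\bar g,\ \mathbb E\nu_j^{\otimes2}-Q_j^{\otimes2}\rangle\le\zeta .$$

Column $y$ of $W$ is bounded by $mBQ_{j+1}(y)$, so $\mathbb E\|W\xi_j\|\le mB\sqrt\zeta$. Thus $\mathbb E\|e_j\|\le5\eta$, and Proposition B.2 applies.

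**Part 2.** By (10), the constant sequence $(\nu_0,\dots,\nu_0)$ is quiet relative to $P^{\otimes(k+1)}$ once $n\ge50(k+1)^2n_*^2$. Apply Lemma B.1 to it with $V_j=0$, and use the corresponding seminorms.

Put $v_j=\nu_j-P$. By induction, $\nu_j$ is supported on $\operatorname{supp}P$, where $K_P(x,\cdot)=P$. Since $v_j$ sums to zero, $K_Pv_j=0$. Taylor's formula gives $v_{j+1}=R(v_j,v_j)$ for a map $R$ of the form (4). By (7),

$$\kappa[v_r]_M\le(\kappa\sigma)^{2^r}\le2^{-2^r},$$

because the formulas involved have size at most $(m+1)2^r\le M$. Hence $\|v_r\|\le2^{d-2^r}\le\sigma\le\varepsilon$. ∎

### C.4 Proofs for VAEs and Diffusion Models

Data processing and the chain rule give

$$\lambda(P,x)\le m\,\mathrm{KL}(P_{Z,\hat X|X_1=x}\|P_{Z,\hat X})=m\,\iota_{\rm lat}(P,x)+m\,\iota_{\rm gen}(P,x).$$

Theorem 5.1 now follows from Theorem 4.4.

In Theorem 6.1, $P_Z=\sum_{x'}P(x')E_T(x')$ and $P_{Z|X_1=x}=\frac1mE_T(x)+(1-\frac1m)P_Z$. Using convexity of relative entropy in each argument,

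$$m\,\iota_{\rm lat}(P,x)\le\max_{x'}\mathrm{KL}(E_T(x)\|E_T(x'))\le\frac{\operatorname{diam}(\mathcal X)^2}{2(e^{\beta_T}-1)}.$$

Together with Theorem 5.1, this proves Theorem 6.1.

For the Bernoulli example, Shannon's coding theorem provides an even number $J=e^{(\log2-h_2(\rho)-o(1))d}$ of codewords, each decoded from its noisy version with error probability at most $1/32$. Mix the noisy codewords using weights from a $\frac14$-separated subset of $\mathcal U_J$. Decoding recovers each weight vector to within $1/16$ in $\ell_1$, so the mixtures are $\frac18$-separated. Hence $\mathsf H(\mathcal P_\rho,\frac18)\ge J/16$, which gives the stated bound. ∎

## Appendix D Limitations

For bias above $\eta\approx m^{-2}$, the results need non-copying on $k$ generations, and the error includes the drift over those generations. We do not know whether one generation suffices at constant bias.

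Lemma 3.3 uses $\chi^2$-information on average. For Shannon information it needs either a bound on all but a polynomially small fraction of examples, or $\sum_iI(\hat X;X_i)\le\eta\log B$. Whether a small constant bound on this sum suffices is also open.

The exponents $C$ and $C'$ are large and have not been optimized, so the results separate polynomial from super-polynomial sample sizes rather than give practical numerical bounds. The estimator of Theorem 4.1 is not computationally efficient. Finally, the data must have finite precision, although latent variables and model parameters may be continuous.
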